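# Limits of prioritised cost ranking in cost optimal segregated targeting

Claude

*Autonomous unpublished manuscript*

**Abstract** Segregated targeting problems are commonly solved by ranking the zones with a prioritised cost and serving them in that order. This paper determines how far such ranking can be improved when exact optimality is required and every resource is purer than every internal source. A deterministic procedure is allowed unlimited calculation on flows and qualities, and learns about the costs through rounds of comparisons. For networks with at most $K$ zones and $K$ sources, and a fixed number $\rho$ of rounds, the worst-case number of linear comparisons needed is $2^{K^{1/\rho+o(1)}}$. If only polynomially many comparisons are allowed, $\Theta(\log K)$ rounds are necessary and sufficient. With two cost objectives, the largest possible number of vertices on the Pareto front is $K^{\Theta(\log K)}$. The lower bounds use one demand per zone, two resource qualities, and costs for which some targeting sequence is exactly optimal. A three-zone water network shows that the existing ranking rule can miss the optimal sequence altogether.

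**Keywords** Pinch analysis · Segregated targeting · Prioritised cost · Sequence regions · Pareto front · Lower bounds

## List of symbols

| Symbol | Meaning |
|---|---|
| $N$, $K$ | Numbers of internal sources and of zones |
| $F_i$, $q_i$ | Flow and quality of source $i$ |
| $D_{jk}$, $d_{jk}$ | Flow and quality limit of demand $j$ in zone $k$ |
| $R_k$, $r_k$, $c_k$ | Flow, quality and unit cost of resource $k$ |
| $\rho$, $W$ | Number of rounds and width of a procedure |
| $t$ | Weight between two cost objectives |
| $\tau_j$ | Margin between the two zones of pair $j$ |
| $L_i$, $G_i$ | Price line and load line at level $i$ |
| $p$, $\varphi$ | Price and flow at a pinch |
| $(x)_+$ | $\max(x,0)$ |

Logarithms are to base 2.

## Introduction

Much of the appeal of pinch analysis comes from replacing an optimisation model by a ranking. Shenoy and Bandyopadhyay (2007) ranked competing resources by a prioritised cost, which is the unit cost divided by the distance in quality to the pinch. Lee et al. (2009) introduced segregated targeting, where several zones share the internal sources but each has its own external resource. Bandyopadhyay et al. (2010) minimised the total resource by treating the zones one after another.

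Chandrayan and Bandyopadhyay (2014) combined these ideas to minimise cost. Their Theorem 1 orders the zones by prioritised cost at the pinch of the last sub-problem. Their Theorem 2 confines the optimal sequence to a short list, with at most one sequence region for each source quality. Their third example shows that an optimum need not be sequential, and is resolved by a flow perturbation. The approach was later extended to dedicated sources and to several objectives (Jain and Bandyopadhyay 2018, 2019). In multi-objective pinch analysis, the alternatives are enumerated by locating the weights at which prioritised costs change order (Krishna Priya et al. 2015).

Example 1 below shows that the two theorems just mentioned can fail even when a sequence is optimal. The larger question is whether a better index, or a longer list of sequence regions, could repair them. No lower bound on such repairs appears to be known.

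The closest results come from parametric optimisation (surveyed by Nemesch et al. 2025). General flow problems can have exponentially many breakpoints (Ruhe 1988). Shortest paths on $n$ vertices have $n^{\Theta(\log n)}$ breakpoints in the worst case (Gusfield 1980; Carstensen 1983; Mulmuley and Shah 2001), even in planar graphs (Gajjar and Radhakrishnan 2019). These constructions depend on a specially designed graph. That freedom is absent in segregated targeting, where every source is available to every zone and a single quality scale fixes all the coefficients.

In this paper, the following results are proved for networks with at most $K$ zones and $K$ sources, in which all resources are purer than all sources.

- For deterministic exact procedures with $\rho$ rounds, the worst-case number $W$ of linear comparisons needed per round satisfies $\lfloor K/2\rfloor^{1/\rho}-2\le\log W\le O(K^{1/\rho}\log K)$. In particular, a list of comparisons fixed in advance must be exponentially long.
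- With polynomially many comparisons, $\Theta(\log K)$ rounds are necessary and sufficient.
- The largest number of vertices on a bi-objective Pareto front lies between $K^{(1/2-o(1))\log K}$ and $K^{O(\log K)}$. In the lower bound, each counted vertex requires its own targeting sequence.

Several general ideas are borrowed. Counting comparisons in rounds follows Valiant (1975), and the passage from breakpoints to rounds follows Mulmuley (1999). Joining a construction to a reversed copy of itself resembles the recursions of Carstensen (1983) and Mulmuley and Shah (2001). The doubling in the upper bound is in the spirit of Gusfield (1980). The new ingredients are a network that composes increasing piecewise linear maps, and a rigidity property of consecutive pinches.

## Problem statement and mathematical formulation

A *network* consists of the following data.

- There are $N$ internal sources, with flows $F_i$ and qualities $q_1<\dots<q_N$. Smaller values are purer.
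- There are $K$ zones. Zone $k$ has finitely many demands, with flows $D_{jk}$ and quality limits $d_{jk}$.
- Zone $k$ alone may use an unlimited resource of quality $r_k\ge0$.

Throughout, the resources are *pure*: $r_k<q_1$ for every $k$. This holds in all three examples of Chandrayan and Bandyopadhyay (2014). Feasibility then amounts to $r_k\le d_{jk}$, which is also assumed. The unit costs $c=(c_1,\dots,c_K)$ are positive and are not regarded as part of the network.

An allocation consists of non-negative source flows $f_{ijk}$ and resource flows $R_{jk}$ satisfying

$$\sum_{j,k}f_{ijk}\le F_i,\tag{1}$$

$$\sum_i f_{ijk}+R_{jk}=D_{jk},\tag{2}$$

$$\sum_i q_if_{ijk}+r_kR_{jk}\le D_{jk}d_{jk}.\tag{3}$$

The quantity to be minimised is

$$C=\sum_k c_kR_k,\qquad R_k=\sum_jR_{jk}.\tag{4}$$

A *sequence* serves the zones in turn, each using as little resource as the remaining sources permit. It is optimal if the resulting allocation minimises $C$.

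A *procedure with $\rho$ rounds and width $W$* is a deterministic rule, designed for a given network, of the following form.

- In each round, it names a list of polynomials in $c$ whose degrees add up to at most $W$, and is told their signs. For linear comparisons, $W$ simply bounds their number.
- The list may depend in any way on the network and on the answers from earlier rounds.
- After the last round, it selects an allocation from the answers received. The allocation need not be sequential.

The procedure is *exact* if its allocation is optimal for every $c$. Calculations involving only flows and qualities, including all targeting calculations, are free.

The method of Chandrayan and Bandyopadhyay (2014) compares the quantities

$$\frac{c_k}{q_i-r_k}\tag{5}$$

for different zones at a common source quality. All $NK(K-1)/2$ such comparisons can be made at the outset, so the method needs only one round. Any ranking by polynomially many indices, each a ratio of polynomials in $c$ of polynomially bounded degree, is likewise a one-round procedure of polynomial width.

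Two positive cost vectors $c'$ and $c''$ define a bi-objective problem, with weighted costs

$$c(t)=(1-t)c'+tc'',\qquad 0\le t\le1.\tag{6}$$

A round divides an interval of $t$ into at most $2W+1$ intervals and points on which the answers are constant. Each vertex of the Pareto front is the only optimal pair of objective values for some $t$. Therefore, every exact procedure satisfies

$$\text{number of Pareto vertices}\le(2W+1)^\rho.\tag{7}$$

## Mathematical analysis and targeting algorithm

A family of networks is first constructed and used to prove the lower bounds. General networks with pure resources are then analysed to obtain the upper bounds.

### Ladder networks

Fix $m\ge1$ and operations $\mathrm{op}_1,\dots,\mathrm{op}_m\in\{\max,\min\}$. Choose $\beta\in(0,1)$ with $\beta^{-(m+1)}<1+1/(4m)$. In this construction only, the sources are numbered from the dirtiest:

$$q_j=\frac1{1-\beta^{j+1}},\qquad F_j=\frac{T_j-T_{j+1}}{q_j},\qquad j=0,\dots,m.\tag{8}$$

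Here $T_0=2m+1$ and $T_{m+1}=0$. For $1\le j\le m$, $T_j$ equals $2(m-j)+\frac12$ if $\mathrm{op}_j=\max$, and $2(m-j)+\frac32$ if $\mathrm{op}_j=\min$. Every $q_j$ exceeds 2.

There are $m$ pairs of zones, and each zone has one demand of unit flow. In pair $j$, zone $A_j$ has resource quality 0 and demand limit 1. Zone $B_j$ has resource quality 1 and demand limit 2. This is called a *ladder network*.

Eliminating the resource flow from Eqs. 2 and 3 leaves

$$\sum_i(q_i-r_k)f_{ik}\le1.\tag{9}$$

The resource flow is automatically non-negative because $q_i-r_k>1$. Minimising cost means maximising the saving $\sum_{i,k}c_kf_{ik}$. When a zone is targeted, its unique best choice is to take the purest remaining flow until Eq. 9 is tight.

Let the pairs be targeted in the order $m,m-1,\dots,1$. Place the source loads $q_jF_j$ along an axis, so that source $j$ occupies $[T_{j+1},T_j]$. Each zone consumes a load between 1 and $\beta^{-(m+1)}$. The first $s$ zones therefore consume a load in $[s,s+\frac12)$. Sources $1,\dots,m$ are exhausted, source 0 is not, and two cases arise for pair $j$.

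*Case (1):* $\mathrm{op}_j=\max$. The first zone uses sources $j$ and $j-1$. The second uses only source $j-1$.

*Case (2):* $\mathrm{op}_j=\min$. The first zone uses only source $j$. The second uses sources $j$ and $j-1$.

The order within each pair is chosen by means of source prices. Put $p_0=0$ and, for the two zones $k$ of pair $j$, define

$$P_k=p_{j-1}+(q_{j-1}-q_j)\frac{c_k-p_{j-1}}{q_{j-1}-r_k},\qquad p_j=\mathrm{op}_j(P_{A_j},P_{B_j}).\tag{10}$$

Thus $P_k$ is the height at $q_j$ of the line through $(r_k,c_k)$ and $(q_{j-1},p_{j-1})$. The zone with the larger $P_k$ is targeted first, and ties are broken arbitrarily.

Let $\ell_k(q)=c_k-s_k(q-r_k)$ be the line that passes through $(q_i,p_i)$ for each source $i$ used by zone $k$. It exists because, in both cases, the zone using two sources has $P_k=p_j$. For the other zone, $\ell_k(q_j)=P_k\le p_j$ in Case (1). In Case (2), $p_j\le P_k$ gives $\ell_k(q_{j-1})\le p_{j-1}$. These inequalities are strict unless $P_{A_j}=P_{B_j}$.

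Now set $\bar p_j=(q_0-q_j)^2$. For each zone $k$ of pair $j$, let $\bar c_k$ be the height at $r_k$ of the line through $(q_{j-1},\bar p_{j-1})$ and $(q_j,\bar p_j)$. At $c=\bar c$, Eq. 10 gives $p=\bar p$, and $\ell_k$ is this line. Its slope is negative and, by strict convexity, it passes strictly below all the other points $(q_i,\bar p_i)$. These properties persist for $c$ near $\bar c$, as does the positivity of $c$ and of $p_1,\dots,p_m$.

For such $c$, therefore, $\ell_k(q_i)\le p_i$ for all $i$ and $k$. Every allocation then satisfies

$$\sum_{i,k}c_kf_{ik}\le\sum_{i,k}\bigl(p_i+s_k(q_i-r_k)\bigr)f_{ik}\le\sum_ip_iF_i+\sum_ks_k.\tag{11}$$

The chosen sequence attains equality, so it is optimal.

If no pair is tied, equality forces an allocation to use only the connections of this sequence, to make Eq. 9 tight for every zone, and to exhaust sources $1,\dots,m$. These conditions fix the flows of the zones using one source. They then fix the remaining flows successively, starting from source $m$. Hence the optimum is unique.

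Finally, let $u_j=(p_j-\bar p_j)/q_j$. Let $a_j$ and $b_j$ be the values of

$$\frac{(c_k-\bar c_k)(q_{j-1}-q_j)}{q_j(q_{j-1}-r_k)}$$

for $k=A_j$ and $k=B_j$, respectively. The vector $v=(a_1,b_1,\dots,a_m,b_m)$ is an invertible affine function of $c$. Since $(q_j-1)/q_j=\beta^{j+1}$, Eq. 10 becomes

$$u_0=0,\qquad u_j=\mathrm{op}_j(u_{j-1}+a_j,\ \beta u_{j-1}+b_j).\tag{12}$$

The order in pair $j$ is decided by the sign of its *margin*

$$\tau_j=(u_{j-1}+a_j)-(\beta u_{j-1}+b_j).\tag{13}$$

When no margin is zero, the list of their signs is called the *pattern* of $v$. Changing a sign changes which zone of that pair uses two sources. The following lemma has been established.

**Lemma 1** *For every ladder network, there is an open ball $U$ about $v=0$ on which the costs are positive and some sequence is optimal. At points of $U$ without ties, the optimal allocation is unique, and different patterns have different optimal allocations.*

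### Number of comparisons

**Theorem 1** *Consider the ladder network with $2m$ zones in which every operation is $\max$. Every exact procedure with $\rho$ rounds has width*

$$W\ge2^{\lfloor m^{1/\rho}\rfloor-1}.$$

*This remains true if exactness is required only on $U$.*

*Proof* Put $g=\lfloor m^{1/\rho}\rfloor-1$ and suppose that $W<2^g$. Passing from $c$ to $v$ preserves degrees.

For $\sigma\in\{+,-\}^m$, let $\tau_j^\sigma$ be the linear form obtained from Eq. 13 by taking the first argument of Eq. 12 at each stage $i$ with $\sigma_i=+$, and the second argument otherwise. It has three properties.

1. It involves only $\sigma_1,\dots,\sigma_{j-1}$ and the variables of pairs $1,\dots,j$. The coefficient of $a_j$ is 1. Hence $\tau_1^\sigma,\dots,\tau_m^\sigma$ are linearly independent.
2. For $i<j$, the coefficient of $a_i$ is non-zero exactly when $\sigma_i=+$.
3. If $\sigma_j\tau_j(v)\ge0$ for all $j$, or if $\sigma_j\tau_j^\sigma(v)\ge0$ for all $j$, then $\tau^\sigma(v)=\tau(v)$. This follows by induction on $j$.

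A point $v$ is maintained, together with an open neighbourhood $\Omega\subseteq U$ on which all answers given so far are constant. Let $H$ be the set of pairs tied at $v$. Initially $v=0$, $\Omega=U$ and $|H|=m$. It will be shown that $\lfloor|H|/(g+1)\rfloor$ ties can be preserved through the next round.

Let $Q$ be the product of the non-zero polynomials named in that round, so that $\deg Q<2^g$. Let $j_1<j_2<\cdots$ be every $(g+1)$th element of $H$. Outside $H$, set $\sigma_j$ equal to the sign of $\tau_j(v)$. Set $\sigma_j=+$ at each $j_s$, and at the elements of $H$ after the last $j_s$. The remaining signs are chosen successively so that $Q$ does not vanish identically on

$$V_s=V_{s-1}\cap\{\tau_{j_s}^\sigma=0\},\qquad V_0=\mathbb R^{2m}.$$

Suppose that $V_{s-1}$ has been constructed. Its equations do not involve the variables of pairs after $j_{s-1}$, where $j_0=0$. There are $2^g$ choices of signs for the $g$ elements of $H$ between $j_{s-1}$ and $j_s$. By properties 1 and 2, they give $2^g$ distinct hyperplanes in $V_{s-1}$. A non-zero polynomial of degree less than $2^g$ cannot vanish on all of them. A suitable choice therefore exists.

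Let $V$ be the last subspace. Property 3 gives $v\in V$. Consider the points of $V\cap\Omega$ at which $\sigma_j\tau_j^\sigma>0$ for every $j$ other than the $j_s$. They form a relatively open subset of $V$. It is non-empty because, by linear independence, $v$ can be moved into it. It therefore contains a point $v'$ with $Q(v')\ne0$.

By property 3, the pairs tied at $v'$ are exactly the $j_s$. The new answers are constant near $v'$, which completes the round.

Since $(g+1)^\rho\le m$, a tie remains after $\rho$ rounds. By properties 1 and 3, the final $\Omega$ contains points without ties having either sign at that pair. The procedure returns the same allocation at both points, contradicting Lemma 1. □

### Number of optimal sequences

Each stage of Eq. 12 is increasing in $u_{j-1}$, so it cannot fold an interval of prices onto itself. Nevertheless, many oscillations can be created by composing a map, a small disturbance, and the inverse map.

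**Theorem 2** *Let $J\ge1$, $m=(J-1)2^J+1$ and $Z=2^{J(J+1)/2}$. There is a ladder network with $2m$ zones, together with positive cost vectors $c'$ and $c''$, such that:*

*(a) for every $t\in[0,1]$, some sequence is optimal for $c(t)$;*

*(b) any list containing an optimal sequence for every $t$ has at least $Z$ members;*

*(c) the Pareto front has at least $Z$ vertices.*

*Proof* Fix $\beta$ for this $m$. Call a map of the form

$$x\mapsto\mathrm{op}\bigl(\mu x+a(t),\ \beta\mu x+b(t)\bigr)$$

a *switch*, where $\mu>0$ is constant, $a$ and $b$ are affine, and $\mathrm{op}$ is max or min. For each $t$, a switch is an increasing bijection of $\mathbb R$. Its inverse is a switch, with the opposite operation and with $1/(\beta\mu)$ in place of $\mu$. Composing a switch on either side with a map $x\mapsto\mu'x+l(t)$, where $\mu'>0$ and $l$ is affine, also gives a switch.

An increasing piecewise linear function, independent of $t$, with $\nu\ge1$ kinks of slope ratio $\beta^{\pm1}$ is a composition of $\nu$ switches. Indeed, precomposing it with the inverse of a switch that matches it near one kink removes that kink and preserves the other slope ratios.

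Maps $\Phi_s$ are now constructed so that $\Phi_s(0)$, as a function of $t\in[0,1]$, changes sign at least $Z_s=2^{s(s+1)/2}$ times. Start with $\Phi_0(x)=x+t-\frac12$.

Given $\Phi_{s-1}$, select $Z_{s-1}+1$ increasing values of $t$ at which $\Phi_{s-1}(0)$ has alternating signs. Let $\delta>0$ be its least absolute value at these points. Divide $[-\delta,\delta]$ into $2^s$ equal parts. Define $\psi$ so that $\psi(x)-x$ vanishes at their midpoints and has slopes alternately $\pm(1-\beta)/(1+\beta)$. Extend the two outer pieces linearly.

The slopes of $\psi$ alternate between $2/(1+\beta)$ and $2\beta/(1+\beta)$. It is therefore a composition of $2^s-1$ switches. Put

$$\Phi_s=\Phi_{s-1}^{-1}\circ\psi\circ\Phi_{s-1},\tag{14}$$

where the inverse is taken at fixed $t$.

Because $\Phi_{s-1}$ is increasing, $\Phi_s(0)$ has the sign of $\psi(x)-x$ at $x=\Phi_{s-1}(0)$. Between consecutive selected values of $t$, this $x$ crosses the whole of $[-\delta,\delta]$. Each crossing gives at least $2^s$ sign changes, for a total of at least $2^sZ_{s-1}=Z_s$.

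The number of switches satisfies $m_0=0$ and $m_s=2m_{s-1}+2^s-1$. Thus $m_J=m$. Divide the output of the $j$th switch by the product of the first $j$ constants $\mu$. The evaluation of $\Phi_J(0)$ then takes the form of Eq. 12, with $v=v(t)$ affine in $t$, and $u_m$ changes sign at least $Z$ times. The operations of the switches define the ladder network.

Add small generic constants to the $a_j(t)$. The sign changes persist. For each choice of arguments in Eq. 12, every margin is now an affine function of $t$ that is not identically zero. Hence ties occur at only finitely many $t$.

A given pattern is described by linear inequalities in $t$, so it occupies one interval, on which $u_m$ is affine. A continuous piecewise linear function with $Z$ sign changes has at least $Z$ pieces. Therefore, at least $Z$ patterns occur in $(0,1)$.

Equation 12 is positively homogeneous. The whole segment $v(t)$ can thus be scaled into $U$ without changing any pattern. Take $c'$ and $c''$ to be the costs at its ends. Lemma 1 gives (a) and (b). It also gives $Z$ different allocations, each uniquely optimal for some $t\in(0,1)$. Their pairs of objective values are Pareto vertices, and uniqueness makes these pairs distinct. This proves (c). □

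The largest $J$ with $2m\le K$ is $\log K-O(\log\log K)$. Theorem 2 and Eq. 7 therefore give the next result.

**Corollary 1** *There are networks with at most $K$ zones and $K$ sources whose Pareto fronts have at least $K^{(1/2-o(1))\log K}$ vertices. For fixed $\alpha>0$, an exact procedure of width $K^\alpha$ needs at least $(\frac1{2\alpha}-o(1))\log K$ rounds on these networks.*

### Price lines and chains

Consider now any network with pure resources. Define the composite curves

$$S(q)=\sum_iF_i(q-q_i)_+,\qquad D_k(q)=\sum_jD_{jk}(q-d_{jk})_+.$$

The usual pinch criterion states that a set of streams can serve a set of demands exactly when the demand curve nowhere exceeds the stream curve (cf. El-Halwagi et al. 2003; Pillai and Bandyopadhyay 2007). A short justification is included for completeness.

Necessity holds because each function $x\mapsto(q-x)_+$ is convex and non-increasing. Conversely, if demands $(D_j,d_j)$ cannot be served, Farkas' lemma gives $p_i\ge0$ and non-increasing affine functions $\ell_j$ with $\ell_j(q_i)\le p_i$ and $\sum_jD_j\ell_j(d_j)>\sum_iF_ip_i$. Then $\chi=\max(0,\max_j\ell_j)$ satisfies $\sum_jD_j\chi(d_j)>\sum_iF_i\chi(q_i)$. But $\chi$ is a non-negative combination of a constant and functions $x\mapsto(q-x)_+$. The curve inequality, together with its limit as $q\to\infty$, gives the opposite inequality.

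It follows that resource amounts $R_k\ge0$ suffice exactly when

$$\sum_kE_k(q)\le S(q)\ \text{ for all }q,\qquad E_k(q)=\bigl(D_k(q)-R_k(q-r_k)_+\bigr)_+.\tag{15}$$

For necessity, the sources given to zone $k$ must have a curve at least $E_k$. For sufficiency, $E_k$ is convex, piecewise linear and zero up to $r_k$, so it is the curve of a set of auxiliary demands. By Eq. 15, the sources can serve all these demands together. The mixtures obtained for zone $k$ have a curve at least $E_k$, and they serve the zone when combined with $R_k$.

By convexity, Eq. 15 need only be checked at $q_1,\dots,q_N$ and for the final slopes. To write these $n=N+1$ conditions alike, put $y_k=r_k/(1+r_k)$, $X_k=(1+r_k)R_k$ and, for $i\le N$,

$$z_i=\frac{q_i}{1+q_i},\qquad S_i=\frac{S(q_i)}{1+q_i},\qquad\theta_{ki}=\frac{(1+r_k)D_k(q_i)}{q_i-r_k}.$$

Also put $z_n=1$, $S_n=\sum_iF_i$, $\theta_{kn}=(1+r_k)\sum_jD_{jk}$ and $\theta_{k0}=0$. Then $y_k<z_1<\dots<z_n$, and $\theta_{ki}$ is non-decreasing in $i$. The conditions become

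$$\sum_k(z_i-y_k)(\theta_{ki}-X_k)_+\le S_i,\qquad i=1,\dots,n.\tag{16}$$

Introduce $M=Kn$ *items* $e=(k,i)$. Item $e$ has level $i(e)=i$, capacity $w_e=\theta_{ki}-\theta_{k,i-1}$, and a point $(y_e,\gamma_e)=(y_k,\ c_k/(1+r_k))$. The targeting problem is equivalent to

$$\max\sum_e\gamma_ex_e\quad\text{subject to}\quad0\le x_e\le w_e,\qquad\sum_{i(e)\le i}(z_i-y_e)x_e\le S_i.\tag{17}$$

Indeed, a feasible $x$ gives $X_k=\theta_{kn}-\sum_ix_{ki}$, for which $(\theta_{ki}-X_k)_+\le\sum_{h\le i}x_{kh}$. Conversely, feasible values $X_k\in[0,\theta_{kn}]$ give $x_{ki}=(\theta_{ki}-X_k)_+-(\theta_{k,i-1}-X_k)_+$. In both directions, the cost is a constant minus $\sum_e\gamma_ex_e$.

Degeneracy is removed by two standard perturbations.

- The $w_e$ and $S_i$ are increased by small generic amounts. Every feasible basis is then non-degenerate and is also feasible for the original data.
- The vector $\gamma$ is replaced by $\gamma+\varepsilon\xi$, where $\varepsilon>0$ is infinitesimal and $\xi$ is a fixed generic vector with $\xi_{k1}<\dots<\xi_{kn}$. The sign of a linear form is then its sign at $\gamma$ or, if that is zero, its known sign at $\xi$. No additional comparison is needed.

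An optimal basis of the perturbed problem is optimal for the original one. The perturbed primal and dual optima are unique and strictly complementary. The item points are distinct, and no non-vertical line contains three of them.

Let $\lambda_i\ge0$ be the multipliers of the level constraints. Define *price lines* $L_i$ and *load lines* $G_i$, with $L_{n+1}=G_0=0$, by

$$L_i(z)-L_{i+1}(z)=\lambda_i(z_i-z),\qquad G_i(z)-G_{i-1}(z)=\sum_{i(e)=i}(z-y_e)x_e.\tag{18}$$

At the optimum, certain levels are *pinches*, and each item is *full*, *marginal* or *empty*, in such a way that the following conditions hold.

**(P)** $\lambda_i>0$ at pinches and $\lambda_i=0$ elsewhere. The point of a full, marginal or empty item is respectively above, on or below $L_{i(e)}$.

**(F)** $G_i(z_i)=S_i$ at pinches and $G_i(z_i)<S_i$ elsewhere. A full, marginal or empty item has respectively $x_e=w_e$, $0<x_e<w_e$ or $x_e=0$.

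Purity makes $L_i(y_k)$ non-increasing in $i$. Thus $\gamma_{ki}-L_i(y_k)$ is strictly increasing in $i$, and each zone has at most one marginal item.

These conditions are now localised. A *chain* of length $l\ge1$ consists of levels $1\le i_0<\dots<i_l\le n$, designated as pinches, and a label (full, marginal or empty) for each item with level in $(i_0,i_l]$. Each *link* $(i_{s-1},i_s]$ must contain exactly one marginal item.

- A *price realisation* consists of lines $L_i$, $i_0<i\le i_l$, satisfying Eq. 18 and (P) for the interior levels and the items of the chain.
- A *flow realisation* consists of item flows and lines $G_i$, $i_0\le i\le i_l$, satisfying Eq. 18 and (F).

The boundary conditions $L_{n+1}=G_0=0$ are not imposed. A chain is *valid* if it has both kinds of realisation, which may be chosen independently. Every sub-chain of a valid chain is valid.

At a pinch $h$, the *price* $p$ is the height at $z_h$ of an adjacent price line, and the *flow* $\varphi$ is the slope of $G_h$. Consider a link $(h,h']$ with marginal item $e$. Its price line passes through $(y_e,\gamma_e)$, and $x_e$ is fixed by $G_{h'}(z_{h'})=S_{h'}$. Consequently,

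$$p'-\gamma_e=\kappa(p-\gamma_e),\qquad\varphi'=\frac\varphi\kappa+\text{constant},\qquad\kappa=\frac{z_{h'}-y_e}{z_h-y_e}>1.\tag{19}$$

Both maps are increasing bijections. The price at any one pinch therefore determines the price realisation, and its admissible values form an open interval. The same holds for the flow. The flow interval is bounded, since $x_e$ is a non-constant affine function of $\varphi$.

**Lemma 2** *Suppose that two valid chains have the same ends. If they have realisations with equal prices at some common pinch, and equal flows at some common pinch, then the chains are identical.*

*Proof* Let $h\le h'$ be the two pinches, and let $\Delta$ denote the difference between the realisations.

*Between the pinches.* Suppose that $h<h'$. For affine functions $L$ and $G$, the expression $[L,G]=L\,dG/dz-G\,dL/dz$ is independent of $z$. Equation 18 gives

$$[\Delta L_i,\Delta G_{i-1}]-[\Delta L_i,\Delta G_i]=-\sum_{i(e)=i}\Delta x_e\,\Delta L_i(y_e),$$

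$$[\Delta L_i,\Delta G_i]-[\Delta L_{i+1},\Delta G_i]=\Delta\lambda_i\,\Delta G_i(z_i).$$

At a common pinch, $\Delta G_i(z_i)=0$. Summation therefore yields

$$\Delta p_h\Delta\varphi_h-\Delta p_{h'}\Delta\varphi_{h'}=\sum_{h<i(e)\le h'}\bigl(-\Delta x_e\,\Delta L_{i(e)}(y_e)\bigr)+\sum_{h<i<h'}\Delta\lambda_i\,\Delta G_i(z_i).\tag{20}$$

By (P) and (F), each term on the right is zero if the chains classify its item or level alike, and is positive otherwise. The left side is zero by hypothesis. Hence the chains agree between $h$ and $h'$. By Eq. 19, both price and flow agree at $h$ and at $h'$. This conclusion is immediate if $h=h'$.

*Towards higher levels.* Suppose that price and flow agree at a common pinch $u$ other than the last. Let the next links have lines $\ell,\tilde\ell$ and end at levels $i,\tilde\imath$. The lines meet at $z_u$.

If the lines differ, name the chains so that $\ell<\tilde\ell$ to the left of $z_u$. Every item with level in $(u,\tilde\imath]$ has $L_{i(e)}(y_e)\le\ell(y_e)<\tilde\ell(y_e)$. Thus $x_e\ge\tilde x_e$, strictly for the marginal item of the second chain. This gives $G_{\tilde\imath}(z_{\tilde\imath})>S_{\tilde\imath}$, which is impossible.

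The lines are therefore equal. Suppose that $i<\tilde\imath$. Items with levels in $(u,i]$ have the same labels in both chains. Since $G_i(z_i)=S_i>\tilde G_i(z_i)$, their one marginal item has $x_e>\tilde x_e$. Items with levels in $(i,\tilde\imath]$ have $L_{i(e)}(y_e)<\tilde\ell(y_e)$, and hence $x_e\ge\tilde x_e$. Level $\tilde\imath$ is again violated.

Thus the next links coincide, as do the price and flow at their end. Induction reaches the last pinch.

*Towards lower levels.* Suppose that price and flow agree at a common pinch $u$ other than the first. Let the preceding links have lines $\ell,\tilde\ell$ and start at levels $i,\tilde\imath$. Use

$$G_s(z_s)=G_u(z_s)-\sum_{s<i(e)\le u}(z_s-y_e)x_e,$$

in which every $z_s-y_e$ is positive by purity.

If $\ell>\tilde\ell$ to the left of $z_u$, then $x_e\le\tilde x_e$ on $(\tilde\imath,u]$, strictly for the marginal item of the second chain. This violates level $\tilde\imath$. If $\ell=\tilde\ell$ and $\tilde\imath<i$, comparison at level $i$ gives $x_e<\tilde x_e$ for the common marginal item. Also $x_e\le\tilde x_e$ on $(\tilde\imath,i]$, so level $\tilde\imath$ is again violated. By symmetry, the preceding links coincide, and induction reaches the first pinch. □

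**Lemma 3** *For any one perturbed cost vector, the number of valid chains is at most $\Gamma=K^4(N+1)^{10}$.*

*Proof* Each valid chain is given a price tag and a flow tag.

If its price interval is unbounded below, the price tag is its first pinch together with the value $-\infty$. Otherwise, an inequality in (P) becomes an equality at the lower end of the interval. Either a link line meets a second item point, or two adjacent link lines coincide. In both cases, a limiting link line passes through two distinct item points. The tag consists of the first pinch of that link and the limiting price there. There are at most $nM^2$ price tags in all.

At the lower end of the flow interval, an inequality in (F) becomes an equality in some link. The link and this inequality determine the limiting flow at the first pinch of the link. That pinch and flow form the flow tag.

A valid link has at most $n^2$ choices of ends and $M$ choices of marginal item. Rotating a line about the marginal point produces at most $M$ labellings. Each link has at most $n$ flow inequalities. Thus there are at most $n^3M^2$ flow tags.

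Suppose that two valid chains have the same ends and tags. Both admit all prices slightly above the tagged price, or all sufficiently negative prices if the tag is $-\infty$. Both admit all flows slightly above the tagged flow. They coincide by Lemma 2. The number of valid chains is therefore at most $n^2\cdot nM^2\cdot n^3M^2=\Gamma$. □

It remains to recover the optimum from the chains. An *anchor* at level $h$ is either zero or the height at $z_h$ of a non-vertical line through two item points. Each anchor is a linear form in $\gamma$.

**Lemma 4** *Every optimal pinch price is an anchor, or is obtained by carrying an anchor from one end of a valid chain of length at most $K$ to the other by Eq. 19. Every optimal price line is zero, joins two pinch prices, or joins a pinch price to an item point.*

*Proof* The optimal pinches divide the levels into stretches with a constant price line. The line is zero after the last pinch, and is zero everywhere if there is no pinch. Each stretch has at most two marginal items.

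Take a maximal run of consecutive pinches, from $h$ to $h'$, such that every stretch between them has exactly one marginal item. The run is a single pinch or a valid chain. Its length is at most $K$, since there are at most $K$ marginal items.

If $h'$ is the last pinch, its price is zero. If a stretch adjoining the run has two marginal items, the price at that end is an anchor. In either case, the first assertion holds throughout the run.

Otherwise, the stretch after $h'$ ends at another pinch and has no marginal item. The stretch before $h$ either has no marginal item, or is the initial stretch and has one. Move the prices in the run slightly according to Eq. 19, keeping all other pinch prices fixed. Adjust the two adjoining lines, keeping the initial line through its marginal point if it has one. Condition (P) is preserved. This gives a second dual optimum, which is impossible.

Finally, the initial stretch has a marginal item, since otherwise its line could be rotated slightly about the first pinch price. The second assertion follows. □

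### Targeting algorithm

Fix $\rho$ and let $g=\lceil K^{1/\rho}\rceil$. The *skeleton* of a chain is its list of pinches and marginal items.

For a given skeleton, (P) concerns the signs of at most $M+n$ expressions. Each is a known multiple of the first price plus a linear form in $\gamma$. Compare the zeros of these expressions pairwise, and ask for the signs of those that do not depend on the first price. These at most $(M+n)^2$ linear comparisons decide which labellings have a price realisation. Flow realisations do not involve the costs. Hence all valid chains with that skeleton become known. This is called *testing* the skeleton.

> Step 1: Form the perturbed problem of Eq. 17.
>
> Step 2: In round 1, test every skeleton of length at most $g$.
>
> Step 3: In round $s=2,\dots,\rho$, test the skeletons of all concatenations of at most $g$ valid chains found in round $s-1$.
>
> Step 4: Before round $\rho$ is answered, list as candidate prices all anchors, and all anchors carried in either direction along a skeleton being tested in that round. List as candidate lines the zero line, the lines through two candidate prices at different levels, and the lines through a candidate price and an item point.
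>
> Step 5: Also in round $\rho$, compare every item point with every candidate line. Compare every two candidate lines in slope and in height at each $z_i$.
>
> Step 6: Select a feasible basis and an assignment of candidate lines to levels that satisfy Eq. 18, (P) and (F). Evaluate the basis on the unperturbed data, and return an allocation within the resulting resource targets.

**Theorem 3** *For every network with pure resources and every $\rho\ge1$, the above procedure is exact. It uses $\rho$ rounds of linear comparisons and has width at most $(2KN)^{O(K^{1/\rho})}$. The implied constant is absolute.*

*Proof* A valid chain of length at most $g^s$ splits into at most $g$ valid chains of length at most $g^{s-1}$. By induction, round $s$ finds every valid chain of length at most $g^s$. Since $g^\rho\ge K$, Lemma 4 shows that the candidates in Step 4 include all the optimal price lines.

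The answers in Step 5 decide the price conditions for every assignment of candidate lines. The flow conditions depend only on the basis and the network. Thus Step 6 can be performed without further comparisons, and its output is optimal by complementary slackness.

At most $(n^2M+1)^g\le(\Gamma+1)^g$ skeletons are tested in round 1. By Lemma 3, at most $(\Gamma+1)^g$ are tested in each later round. The number of comparisons in any round is bounded by a fixed polynomial in $M$, $n$ and $(\Gamma+1)^g$. Since $g\le2K^{1/\rho}$, the stated bound follows. □

For $K\ge2$, the choice $\rho=\lceil\log K\rceil$ gives $g=2$ and polynomial width. By Eq. 7, every Pareto front then has at most $(2KN)^{O(\log K)}$ vertices. Together with Theorem 1 and Corollary 1, this gives the results announced in the introduction.

**Corollary 2** *Consider networks with pure resources, at most $K$ zones and at most $K$ sources, where $K\ge2$.*

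*(a) The least width $W$ for which every such network has an exact $\rho$-round procedure satisfies*

$$\lfloor K/2\rfloor^{1/\rho}-2\le\log W\le O(K^{1/\rho}\log K).$$

*(b) For polynomial width, $\Theta(\log K)$ rounds are necessary and sufficient in the worst case.*

*(c) The maximum number of vertices on a bi-objective Pareto front is $K^{\Theta(\log K)}$.*

## Illustrative examples

### Example 1: water allocation network

Three sources supply 42 t/h at 100 ppm, 70 t/h at 200 ppm and 20 t/h at 400 ppm. The zones are described in Table 1.

**Table 1** Zone data for example 1

| Zone | Demand (t/h) | Limit (ppm) | Resource quality (ppm) | Cost per tonne |
|---|---|---|---|---|
| A | 100 | 84 | 0 | 4.6 |
| B | 100 | 92 | 50 | 4.0 |
| C | 100 | 92 | 50 | 3.5 |

Equation 5 gives the sequence BCA at 100 and 200 ppm, and ABC at 400 ppm. The algorithm of Chandrayan and Bandyopadhyay (2014) starts with zone A last and finds a last pinch of 400 ppm. It then changes to ABC, finds the same pinch, and stops. Table 2 shows that BAC is cheaper than both listed sequences.

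**Table 2** Targets for example 1

| Sequence | $R_A$ | $R_B$ | $R_C$ | Last pinch (ppm) | Cost per hour |
|---|---|---|---|---|---|
| BCA | 65 | 44 | 72 | 400 | 727.0 |
| ABC | 37 | 72 | 76 | 400 | 724.2 |
| BAC | 58 | 44 | 80 | 400 | 722.8 |

The optimality of BAC is checked as in Eq. 11. Take source prices $(10/3,\,2,\,0)$ and $(s_A,s_B,s_C)=(0.013,\,1/75,\,0.01)$. The load allowances $D_k(d_k-r_k)$ are 8400, 4200 and 4200. The saving is therefore at most

$$140+140+109.2+56+42=487.2.$$

The cost without reuse is 1210, so no allocation costs less than 722.8. Hence Theorems 1 and 2 of Chandrayan and Bandyopadhyay (2014) do not hold as stated.

The reason is visible in Eq. 10. Zones A and B must be compared through $(c_k-p)/(200-r_k)$, where the price $p=4c_C/7$ is set by zone C. If $c_C$ rises to 3.9, ABC becomes optimal, although the last pinch and the data of A and B are unchanged. A ladder network passes this dependence through many pairs of zones.

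### Example 2: ladder networks

For 100 zones and 51 sources, Eq. 5 supplies at most 252,450 comparisons. Theorem 1 shows that an exact one-round procedure for the corresponding ladder network needs width at least $2^{49}$, whichever formulas it uses.

For $J=10$, Theorem 2 gives a network with 18,434 zones and 9,218 sources. At least $2^{55}>3\times10^{16}$ sequences are needed as the single weight $t$ varies. With a fixed rule for ties, Eq. 5 can produce at most $NK^2<4\times10^{12}$ sequences along the same segment.

## Conclusion

Exact cost optimal segregated targeting cannot be reduced to a short list of comparisons prepared in advance, even when a sequential solution is known to exist. For pure resources, the comparisons must in the worst case be rebuilt a logarithmic number of times if their number is to remain polynomial, and this many rounds are enough. When the number of sources is comparable to the number of zones, the worst-case Pareto front has $K^{\Theta(\log K)}$ vertices.

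The lower bounds concern exact optimality. The competing sequences in a ladder network have very similar costs, so good approximate rankings are not excluded. The upper bounds count comparisons rather than running time, and they use the purity of the resources. The constant in the exponent for the Pareto front and the factor $\log K$ in Corollary 2(a) remain undetermined.
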